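\documentclass[10pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathbb F}
\newcommand{\MM}{\mathcal M}
\newcommand{\W}{\mathbf W}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Area-Minimizing Cones in Quaternionic Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the balanced variety of a real, complex, or quaternionic Deep Linear Network of width at least two is area-minimizing exactly when the network is quaternionic and has depth two. This gives a matrix Simons cone at every width. We also prove that, at every depth and width, the quaternionic balanced manifold is foliated by area-minimizing cones.
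\end{abstract}

\maketitle

\section{Overview}

This paper determines when the balanced variety of a deep linear network (DLN) solves the Plateau problem. The answer depends on the field of scalars, and the entropy formula for the DLN explains the dependence.

Let $\F\in\{\R,\C,\HH\}$ and $\beta=\dim_\R\F$. A network of depth $N\ge2$ and width $d\ge1$ is a tuple $\W=(W_N,\dots,W_1)\in M_d(\F)^N$, with end-to-end matrix $X=W_N\cdots W_1$. The \emph{balanced variety} and the \emph{balanced manifold} are
\[
\MM_{\mathbf0}^\beta=\{\W: W_{p+1}^*W_{p+1}=W_pW_p^*\ \text{for }1\le p<N\},
\qquad
\MM^\beta=\MM^\beta_{\mathbf0}\cap GL_d(\F)^N .
\]
Both are cones, and both are invariant under training by gradient flow. The entropy $S^\beta(X)$ is the logarithm of the volume of the set of balanced factorizations of $X$. It was computed by Menon and Yu over $\R$ \cite{MY}, and by Contreras, Nahas, and Kotwal over $\C$ and $\HH$ \cite{CNK}.

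Menon observed that the real balanced variety with $N=d=2$ lies inside the Simons cone, and pointed to a relation between balancedness and minimal surfaces \cite[Remark~8]{Menon}. Over the quaternions the relation is exact. For $N=2$ and $d=1$, the variety $\{|W_2|=|W_1|\}\subset\HH^2$ \emph{is} the Simons cone, which is area-minimizing by the theorem of Bombieri, De Giorgi, and Giusti \cite{BDG}.

\subsection{Main results}

Area minimization refers to all competitors with the same boundary, with no assumption of symmetry or closeness. Every statement holds both for integral currents and modulo two; see Section~\ref{sec:prelim}.

\begin{theorem}[Classification]\label{thm:class}
Let $N\ge2$ and $d\ge2$. The manifold $\MM^\beta$ has zero mean curvature if and only if $N=2$. The variety $\MM^\beta_{\mathbf0}$ is area-minimizing if and only if
\[
N=2\qquad\text{and}\qquad\F=\HH .
\]
In that case it is uniquely area-minimizing.
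\end{theorem}

These minimizers have dimension $6d^2+d$ in $\R^{8d^2}$. Their singular sets have codimension seven, with the Simons cone as transverse model. The omitted case $d=1$ consists of cones over products of spheres, which Lawlor classified \cite{Lawlor}.

At larger depth, the minimizing property passes from the balanced manifold to the leaves of a foliation. For $\F=\HH$ and $Q\in Sp_d$, set
\[
L_Q=\{\W\in\MM^4: Q^*W_N\cdots W_1\text{ is Hermitian and positive definite}\}.
\]
Thus $L_Q$ is obtained by fixing the unitary polar factor of $X$.

\begin{theorem}[Minimizing leaves]\label{thm:leaf}
For all $N\ge2$, $d\ge1$, and $Q\in Sp_d$, the closure of $L_Q$ is a uniquely area-minimizing cone of dimension $Nd(2d+1)-2d$ in $M_d(\HH)^N$.
\end{theorem}

\begin{remark}[The complex and real leaves]
The foliation is due to Kotwal and Menon \cite{KM}. They prove that the complex leaves are special Lagrangian, generalizing the cone of Harvey and Lawson \cite{HL}, and that the real leaves have zero mean curvature. Their calibration is the real part of a holomorphic volume form. It does not apply to the quaternionic leaves, which for $N\ge3$ have more than half the ambient dimension.
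\end{remark}

\subsection{Rectangular layers and the role of the entropy}

At depth two we also allow the input and output dimension $n$ to differ from the hidden width $d$. Let
\[
C_{n,d}^\beta=\{(W_2,W_1)\in\F^{n\times d}\times\F^{d\times n}: W_2^*W_2=W_1W_1^*\},
\qquad b=\beta(|n-d|+1).
\]

\begin{theorem}[Matrix Simons cones]\label{thm:two}
If $b\ge4$, then $C^\beta_{n,d}$ is uniquely area-minimizing. If $b\le3$ and $n\ge d$, it is not area-minimizing.
\end{theorem}

Thus every shape is minimizing over $\HH$, and exactly the nonsquare shapes are minimizing over $\C$. Over $\R$, the theorem decides all shapes except $d=n+1$ and $d=n+2$, which we do not treat.

Both Theorem~\ref{thm:leaf} and Theorem~\ref{thm:two} are proved by an explicit retraction. We project to the nearest point of the cone and then subtract the same amount from every squared singular value. The projection may increase area, because the cone is curved. At depth two, the entropy lost in the second step pays for this increase at every width. For the leaves, a periodic version of the entropy formula plays the same role.

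\begin{remark}[Earlier work on minimizing cones]
Area-decreasing retractions of a normal neighborhood are the basis of Lawlor's criterion for cones with an isolated singularity \cite{Lawlor}. Curves along which the differences of squared singular values are constant were used by Kerckhove and Lawlor to slice determinantal varieties \cite{KL}. Proposition~\ref{prop:criterion} combines these two ideas. Other minimizing cones with nonisolated singularities include Pfaffian varieties \cite{CJX}, the exceptional determinantal varieties \cite{CJZ}, and the hypercones of \cite{Cui}.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes conventions and states the retraction criterion, which is proved in Section~\ref{sec:criterion}. Section~\ref{sec:variety} proves Theorems~\ref{thm:two} and~\ref{thm:class}. Section~\ref{sec:leaves} estimates the volume density, the normal neighborhood, and the curvature of the leaves. Section~\ref{sec:final} combines these estimates to prove Theorem~\ref{thm:leaf}.

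\section{Preliminaries}\label{sec:prelim}

\subsection*{Matrices and group actions}

Matrices carry the real inner product $\ip AB=\re\tr(A^*B)$, summed over the layers in the case of tuples. Its norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm. Traces and determinants of operators on tangent spaces are taken over $\R$.

Let $K_\beta(d)$ be $O_d$, $U_d$, or $Sp_d$. Its Lie algebra of skew-Hermitian matrices has the \emph{standard orthonormal basis}
\[
(\varepsilon E_{ij}-\bar\varepsilon E_{ji})/\sqrt2\quad(i<j),
\qquad \eta E_{ii},
\]
where $\varepsilon$ runs over the $\beta$ standard units of $\F$ and $\eta$ over the $\beta-1$ imaginary ones. We say that these elements have type $(i,j)$ and $(i,i)$.

For a sequence of matrices $a=(a_0,\dots,a_N)$, write
\[
(a\cdot\W)_p=a_pW_p-W_pa_{p-1},\qquad 1\le p\le N.
\]
If the $h_p$ are Hermitian, the map $\W\mapsto h\cdot\W$ is self-adjoint. If moreover $h_0=h_N=0$, then $\ip{h\cdot\W}{\W}=0$ for every balanced $\W$. Hence, when $\W$ and $\W+\Delta$ are both balanced,
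\begin{equation}\label{eq:moment}
2\ip{h\cdot\W}{\Delta}=-\ip{h\cdot\Delta}{\Delta}.
\end{equation}
If both networks also satisfy $W_NW_N^*=W_1^*W_1$, it suffices that $h_0=h_N$.

\subsection*{Area-minimizing cones}

Let $M$ be a smooth, orientable, semialgebraic $k$-dimensional submanifold of a Euclidean space, invariant under dilations, and let $C$ be its closure. Write $[M]$ for the associated current of multiplicity one. If $\dim(C\setminus M)\le k-2$, then $[M]$ is a cycle for every orientation, as one sees from a semialgebraic triangulation.

We call $C$ \emph{area-minimizing} if $[M]$ is a cycle and, for every ball $B$ centered at $0$,
\[
\vol(M\cap B)\le\operatorname{mass}(T)
\]
for every compactly supported integral current $T$ with $\partial T=\partial[M\cap B]$. It is \emph{uniquely} area-minimizing if equality forces $T=[M\cap B]$. The same definitions apply modulo two. Our results, positive and negative, hold for every orientation and modulo two. We use the standard theory of currents in \cite[Chapter~4]{Federer}.

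For a normal vector $\nu$ at $\W\in M$, the shape operator $A_\nu$ is defined by $\ip{A_\nu c'(0)}{c'(0)}=\ip{\nu}{c''(0)}$ for curves $c$ in $M$ with $c(0)=\W$.

\subsection*{A retraction criterion}

Suppose that $\Gamma$ is a continuous Hermitian-matrix-valued function on $C$ which is smooth and positive definite on $M$ and singular on $C\setminus M$. Let $s$ be its least eigenvalue. Suppose that $Y$ is a smooth vector field on $M$ whose flow $\Phi_\tau(\W)$ exists for $\tau<s(\W)$ and satisfies
\[
\Gamma\circ\Phi_\tau=\Gamma-\tau I .
\]
Let $j_\tau$ be the Jacobian of $\Phi_\tau$. Fix $c>0$ and $0<q\le1$. For a normal vector $\nu$ at $\W$, put
\begin{equation}\label{eq:tau}
\rho=|\nu|,\qquad w=\frac{c\rho^2}{s},\qquad
\tau=s\bigl(1-(1-w)^q\bigr).
\end{equation}
We regard $\tau$ as a function of $(s,\rho)$, with partial derivatives $\tau_s$ and $\tau_\rho$.

\begin{proposition}\label{prop:criterion}
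Assume that $\dim(C\setminus M)\le k-2$, and that whenever $0<w<1$:
\begin{enumerate}
\item[(i)] $\W$ is the unique point of $C$ nearest to $\W+\nu$, and $\|A_\nu\|<1$;
\item[(ii)] the quantity
\begin{equation}\label{eq:J}
\mathcal J=\frac{j_\tau(\W)^2}{\det(I-A_\nu)^2}
\Bigl((1-\tau_s)^2+\tau_\rho^2\,|(I-A_\nu)Y|^2\Bigr)
\end{equation}
is less than $1$.
\end{enumerate}
Then $C$ is uniquely area-minimizing.
\end{proposition}

\section{Proof of Proposition \ref{prop:criterion}}\label{sec:criterion}

By (i), the map $(\W,\nu)\mapsto\W+\nu$ is a diffeomorphism from $\{w<1\}$ onto an open set $\Omega\supset M$. Define $\pi,\Pi:\Omega\to M$ by
\[
\pi(\W+\nu)=\W,\qquad \Pi(\W+\nu)=\Phi_{\tau}(\W).
\]
The map $\Pi$ is locally Lipschitz and is the identity on $M$.

\subsection*{The Jacobian}

We have $d\pi(v)=(I-A_\nu)^{-1}v^\top$, where $v^\top$ is the tangential part of $v$, and $\nabla\rho=\nu/\rho$. Suppose first that $s$ is smooth near $\W$, so that $ds(Y)=-1$. The operator $F\xi=\xi+\tau_s\,ds(\xi)Y$ has determinant $1-\tau_s>0$ and satisfies $FY=(1-\tau_s)Y$. Since the flow preserves $Y$,
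\[
d\Pi(v)=d\Phi_\tau\,F\,(I-A_\nu)^{-1}
\Bigl[v^\top+\frac{\tau_\rho}{1-\tau_s}\ip{v}{\nu/\rho}(I-A_\nu)Y\Bigr].
\]
A map $v\mapsto v^\top+\ip v{\nu/\rho}\zeta$, with $\zeta$ tangent, multiplies $k$-volumes by at most $(1+|\zeta|^2)^{1/2}$. Hence $d\Pi$ multiplies $k$-volumes by at most $\mathcal J^{1/2}<1$ on $\Omega\setminus M$. On $M$, it is an orthogonal projection.

If the least eigenvalue of $\Gamma(\W)$ is multiple, choose a unit eigenvector $z$ for it. The smooth function $z^*\Gamma z$ majorizes $s$, equals $s$ at $\W$, and has derivative $-1$ along $Y$. If $s\circ\pi$ is differentiable at $\W+\nu$ along a $C^1$ submanifold, its differential there is that of $(z^*\Gamma z)\circ\pi$. The same bound therefore holds for the tangential Jacobian $J_k\Pi$ almost everywhere on every $k$-rectifiable set.

\subsection*{The comparison}

The restriction of $\Pi$ to the intersection of $\Omega$ with a closed ball is a proper map to $M$. Indeed, $|\W|\le|\W+\nu|$ because $M$ is a cone. If $\Pi(\W+\nu)$ stays in a compact subset of $M$, then $s(\W)(1-w)^q$ is bounded away from zero. So $\W$ stays in a compact subset of $M$, and $w$ stays away from $1$.

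Let $T$ be a competitor, and write $T-[M\cap B]=\partial R$ with $R$ rectifiable and compactly supported. By properness, the restrictions of these currents to $\Omega$ can be pushed forward to $M$, and this commutes with $\partial$. The push-forward of $R$ vanishes, since it has dimension $k+1$. Thus $\Pi_\#(T|_\Omega)=[M\cap B]$, and the area formula gives
\[
\vol(M\cap B)\le\int_\Omega J_k\Pi\,d\|T\|\le\operatorname{mass}(T).
\]
If equality holds, $\|T\|$ is concentrated on $M$. Then $T=\Pi_\#(T|_\Omega)=[M\cap B]$. The argument is the same modulo two. \qed

\section{The balanced variety}\label{sec:variety}

\subsection*{The geometry at depth two}

Two matrices have the same Gram matrix exactly when they differ by a unitary factor on the left. Hence
\begin{equation}\label{eq:ruled}
C:=C^\beta_{n,d}=\bigcup_{U\in K_\beta(n)}\{W_1^*=UW_2\}.
\end{equation}
Let $r=\min(n,d)$ and $\ell=\beta(n-r+1)-1$, and let $M\subset C$ be the dense set where the layers have rank $r$. For $n\ge d$, it is a product of two Stiefel manifolds and the cone of positive matrices. For $n\le d$, it is the product of $K_\beta(n)$ and an open set of matrices. In both cases it is a smooth orientable submanifold.

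Matrices of rank $r-1$ have codimension $b$ in $\F^{n\times d}$, and their $K_\beta(n)$-orbits have $\ell$ fewer dimensions than those of full rank. So $C\setminus M$ has codimension $b+\ell$ in $C$.

We use the orthogonal coordinates
\[
P=(W_2+W_1^*)/\sqrt2,\qquad P'=(W_2-W_1^*)/\sqrt2,
\]
in which $C=\{P^*P'+P'^*P=0\}$. By the singular value decomposition and the unitary symmetries of $C$, it suffices to work at a point $(P,0)$ where $P$ is $\Lambda=\diag(\lambda_1,\dots,\lambda_r)>0$, padded with zeros. Put $s_i=\lambda_i^2$.

The tangent vectors are the pairs $(\xi,aP)$, with $\xi\in\F^{n\times d}$ arbitrary and $a$ skew-Hermitian. The normal vectors are the pairs $(0,\nu)$ with $\nu P^*$ Hermitian. Such a matrix $\nu$ vanishes below row $r$, and its leading $r\times r$ block is $\Lambda h$ with $h$ Hermitian.

The curve $(P+t\xi,\,ta(P+t\xi))$ lies in $C$, and its acceleration has inner product $-2\ip{\xi}{a\nu}$ with $(0,\nu)$. Therefore
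\begin{equation}\label{eq:block}
I-A_\nu=\begin{pmatrix}I&B_\nu\\B_\nu^*&I\end{pmatrix},
\qquad B_\nu(aP)=a\nu .
\end{equation}
In particular $\tr A_\nu=0$, so $M$ has zero mean curvature.

Let $\Gamma=2W_2^*W_2$ if $r=d$, and $\Gamma=2W_2W_2^*$ otherwise. Its eigenvalues are the $s_i$. Let $\Phi_\tau$ replace each nonzero singular value $\lambda$ of the stacked matrix $\binom{P}{P'}$ by $(\lambda^2-\tau)^{1/2}$. This flow preserves $M$, commutes with the unitary symmetries, and sends $\Gamma$ to $\Gamma-\tau I$. At our base point, $Y=(-\frac12\Lambda^{-1},0)$, padded with zeros. Set
\[
v(\tau)=\prod_i\Bigl(1-\frac{\tau}{s_i}\Bigr)^{\ell}
\prod_{i<j}\Bigl(1-\frac{2\tau}{s_i+s_j}\Bigr)^{\beta}.
\]
For $n=d$, the entropy formula \cite[Theorem~1.1]{CNK} says that $\frac12\log v(\tau)$ is the change in $S^\beta$ along the flow.

\begin{lemma}\label{lem:two}
If $\rho^2<s$, then condition \textup{(i)} of Proposition~\ref{prop:criterion} holds, and
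\begin{equation}\label{eq:twobounds}
\det(I-A_\nu)\ge v(\rho^2),\qquad
|(I-A_\nu)Y|^2\le\frac14\sum_i\Bigl(\frac1{s_i}+\frac{\rho^2}{s_i^2}\Bigr).
\end{equation}
For $0\le\tau<s$,
\begin{equation}\label{eq:twoj}
j_\tau^2=v(\tau)\prod_i(1-\tau/s_i)^{b-2}.
\end{equation}
\end{lemma}

\begin{proof}
The squared distance from $(W_2,W_1)$ to the subspace indexed by $U$ in \eqref{eq:ruled} is $\frac12|W_1^*-UW_2|^2$. It is least when $\ip{U}{W_1^*W_2^*}$ is greatest. At the point $(P,\nu)$,
\[
2W_1^*W_2^*=(P-\nu)(P+\nu)^*=PP^*-\nu\nu^*.
\]
This matrix is positive definite on $\F^r\subset\F^n$ and zero on the orthogonal complement. So the optimal $U$ are those that fix $\F^r$ pointwise, and each gives the nearest point $(P,0)$.

Let $a'$ consist of the first $r$ columns of $a$. Then $|a\nu|\le\rho|a'|$. The quadratic forms $|a'|^2$ and $|aP|^2$ are both diagonal in the standard basis. Their ratios are $1/s_i$ with multiplicity $\ell$, and $2/(s_i+s_j)$ with multiplicity $\beta$. Hence $\|A_\nu\|=\|B_\nu\|<1$ and
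\[
\det(I-A_\nu)=\det(I-B_\nu^*B_\nu)\ge v(\rho^2).
\]
With the same padding by zeros, $\ip{\Lambda^{-1}}{a\nu}=\ip{\Lambda^{-1}h}{aP}$. Thus
\[
|B_\nu^*\Lambda^{-1}|\le|\Lambda^{-1}h|\le|\Lambda^{-2}|\,\|\Lambda h\|\le\rho\,|\Lambda^{-2}|,
\]
and \eqref{eq:block} gives the second bound in \eqref{eq:twobounds}.

The flow preserves the subspace $\{P'=0\}$. In polar coordinates, Lebesgue measure on this subspace is a constant times $(\det\Gamma)^{b/2-1}d\Gamma$ times the invariant measure on a Stiefel manifold \cite[\S3.2]{Forrester}. So the directions $(\xi,0)$ contribute $\prod_i(1-\tau/s_i)^{b-2}$ to $j_\tau^2$. By equivariance, $d\Phi_\tau$ sends $(0,aP)$ to $(0,aP_\tau)$, where $(P_\tau,0)=\Phi_\tau(P,0)$. Since $|aP_\tau|^2=|aP|^2-\tau|a'|^2$, these directions contribute $v(\tau)$.
\end{proof}

\subsection*{The threshold}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $b\ge4$. Take $c=2$ and $q=1$ in \eqref{eq:tau}, so that $\tau=2\rho^2$. For $0<w<1$, the numbers $x_i=\rho^2/s_i$ lie in $(0,\frac12)$. By Lemma~\ref{lem:two}, the last factor in \eqref{eq:J} is at most
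\[
1+4\sum_i(x_i+x_i^2)\le\prod_i(1+2x_i)^2 .
\]
The inequality $1-2x\le(1-x)^2$ gives $v(2\rho^2)\le v(\rho^2)^2$. The entropy factor in \eqref{eq:twoj} therefore absorbs the determinant in \eqref{eq:J}, and
\[
\mathcal J\le\prod_i(1-2x_i)^{b-2}(1+2x_i)^2\le\prod_i(1-4x_i^2)^2<1 .
\]
Proposition~\ref{prop:criterion} applies.

Now let $n\ge d$ and $b\le3$. Write $C=\{Z^*JZ=0\}$, where $Z=\binom{W_2}{W_1^*}$ and $J=\diag(I_n,-I_n)$. Split off the last column, $Z=(Z',z)$, and work near a point where $Z'$ has rank $d-1$ and $z=0$. The equation $Z'^*JZ'=0$ defines a smooth manifold there.

The equation $Z'^*Jz=0$ says that $z=Z'u+e$, where $u\in\F^{d-1}$ and $e$ is orthogonal to the columns of $Z'$ and $JZ'$. This orthogonal complement is $J$-invariant, and both eigenspaces of $J$ in it have real dimension $b$. The remaining equation is $e^*Je=0$. Thus there is a smooth chart, with isometric differential at our point, that identifies $C$ with
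\[
\R^l\times C_b,\qquad C_b=\{(x,y)\in\R^b\times\R^b:|x|=|y|\},
\]
for some $l$.

For $b=2,3$, the cone $C_b$ is unstable \cite{Simons}. For $b=1$ it consists of four rays, and any cycle of multiplicity one on them is shortened by cutting a corner. In each case a compactly supported change lowers the area of $C_b$. Make this change over a ball of radius $R$ in $\R^l$ and close it up along the boundary. The gain is of order $R^l$ and the cost is $O(R^{l-1})$. Fixing $R$ large and rescaling into a small neighborhood in the chart gives a competitor for $C$ with less area.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
For $N=2$, use \eqref{eq:block} and Theorem~\ref{thm:two} with $n=d$, so that $b=\beta$. For $N\ge3$ it suffices to show that the mean curvature is nonzero somewhere.

At $\W=(\Lambda,\dots,\Lambda)$, with $\Lambda=\diag(\lambda_1,\dots,\lambda_d)>0$, the normal vectors are the $h\cdot\W$ with $h_p$ Hermitian and $h_0=h_N=0$. Take $h_p=t_pI$. By \eqref{eq:moment}, the shape operator is the compression to the tangent space of the operator that multiplies layer $p$ by $t_{p-1}-t_p$. These multipliers are arbitrary numbers with sum zero, so the operator is traceless on the ambient space. Let $n_p$ be the trace, over the normal space, of the projection onto layer $p$. Zero mean curvature forces $n_1=\dots=n_N$.

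The normal space splits orthogonally according to the pairs of entries $\{(i,j),(j,i)\}$. Each diagonal entry contributes $(N-1)/N$ to every $n_p$. For $i<j$, let $h$ have the single nonzero term $h_p=\varepsilon E_{ij}+\bar\varepsilon E_{ji}$. As $\lambda_j/\lambda_i\to0$, the vector $\lambda_i^{-1}h\cdot\W$ tends to the vector with $\bar\varepsilon E_{ji}$ in layer $p$ and $-\varepsilon E_{ij}$ in layer $p+1$. These limits are mutually orthogonal as $\varepsilon$ and $1\le p<N$ vary. In the limit, the pair contributes $\beta/2$ to $n_1$ and $\beta$ to $n_2$. Hence $n_2>n_1$ when the singular values are widely separated.
\end{proof}

\section{The geometry of the leaves}\label{sec:leaves}

From now on $\F=\HH$. Multiplying $W_N$ by $Q$ is an isometry from $L:=L_I$ to $L_Q$, so we consider only $L$. For $N=2$ its closure is the linear subspace $\{W_2=W_1^*\}$, and Theorem~\ref{thm:leaf} is immediate. We assume $N\ge3$ and read layer indices modulo $N$.

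\subsection*{Tangent and normal spaces}

We use the polar coordinates of \cite{KM}. For $\W\in\MM^4$, set $P=(W_1^*W_1)^{1/2}$, $U_0=I$, and successively $U_p=W_pU_{p-1}P^{-1}$. Balancedness shows inductively that each $U_p$ is unitary, and $X$ is the last of them times $P^N$. Thus $L$ is diffeomorphic to the product of $Sp_d^{N-1}$ and the cone of positive matrices. It is orientable and has the stated dimension. Absorbing a conjugation into $P$, we may write
\[
L=\{(U_pPU_{p-1}^*)_{p\in\mathbb Z/N}: U_p\in Sp_d,\ P>0\}.
\]
The closure is obtained by allowing $P\ge0$. If $P$ is singular, each of $U_1,\dots,U_{N-1}$ can be changed on $\ker P$ without changing $\W$. So $\overline L\setminus L$ has codimension at least $1+3(N-1)$.

The group $Sp_d^N$ acts isometrically on $L$ by $W_p\mapsto U_pW_pU_{p-1}^*$. We may therefore work at
\[
\W=(\Lambda,\dots,\Lambda),\qquad\Lambda=\diag(\lambda_1,\dots,\lambda_d),\qquad
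s_i=\lambda_i^2,\quad s_1\ge\dots\ge s_d=s>0 .
\]
Call a periodic sequence \emph{centered} if its terms sum to zero. On the entry $(i,j)$, the map $a\mapsto a\cdot\W$ is $\alpha_p\mapsto\lambda_j\alpha_p-\lambda_i\alpha_{p-1}$. Its Gram operator $D_{ij}=D_{ji}$ is a real circulant. On centered sequences it has the positive eigenvalues
\[
D_{ij}(k)=(\lambda_i-\lambda_j)^2+4\lambda_i\lambda_j\sin^2(\theta_k/2),
\qquad\theta_k=\frac{2\pi k}N,\quad1\le k<N .
\]
It follows that the tangent space is the orthogonal sum of
\[
\mathcal O=\{a\cdot\W:a\text{ centered and skew-Hermitian}\},\qquad
\mathcal H=\{\text{constant Hermitian sequences}\}.
\]
The normal vectors are the orthogonal sums $\nu=h\cdot\W+(\kappa,\dots,\kappa)$, with $h$ centered and Hermitian and $\kappa$ skew-Hermitian.

The cyclic shift and the reversal $W_p\mapsto W_{1-p}^*$ preserve $L$ and fix $\W$. No nonzero normal vector is fixed by both. As in the real case \cite[Theorem~1.2]{KM}, the mean curvature therefore vanishes. Also, $L$ contains a neighborhood of $\W$ in the linear space $\mathcal H$. Thus
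\begin{equation}\label{eq:zero}
\tr A_\nu=0,\qquad\ip{A_\nu\xi}{\xi}=0\quad\text{for }\xi\in\mathcal H .
\end{equation}

Let $G_{ij}$ be the inverse of $D_{ij}$ on centered real sequences, extended by zero on constants. Put
\[
g_{ij}=\tr G_{ij}=\sum_{k=1}^{N-1}\frac1{D_{ij}(k)},\qquad
g=\sum_{i<j}g_{ij},\qquad
\gamma=\begin{cases}3/2,&N=3,\\2,&N\ge4.\end{cases}
\]
We will use the bounds
\begin{equation}\label{eq:green}
g_{ij}\le\frac{N^2-1}{12\lambda_i\lambda_j},\qquad
\|G_{ij}\|\le\frac{g_{ij}}2,\qquad
\|G_{ij}'\|\le\frac{\gamma g_{ij}}N,
\end{equation}
where $G'_{ij}$ is any principal $2\times2$ submatrix. The first follows from $\sum_k\csc^2(\theta_k/2)=(N^2-1)/3$. The second holds because the least eigenvalue $D_{ij}(1)=D_{ij}(N-1)$ occurs twice. For the third, $G_{ij}$ is positive semidefinite with diagonal entries $g_{ij}/N$. When $N=3$, its other entries equal $-g_{ij}/(2N)$, because its rows sum to zero.

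\subsection*{The periodic entropy}

Let $\Gamma=W_1^*W_1$, and let $\Phi_\tau$ replace $P$ by $(P^2-\tau I)^{1/2}$. Then
\begin{equation}\label{eq:Y}
Y=-\tfrac12(\Lambda^{-1},\dots,\Lambda^{-1})\in\mathcal H,\qquad
|Y|^2=\frac{N(1+y)}{4s},\qquad y:=\sum_{i<d}\frac s{s_i}.
\end{equation}
In \eqref{eq:tau}, we choose the constants so that
\begin{equation}\label{eq:choice}
q=\frac5m,\qquad w=\frac{4m^2}{25}\,\frac{\rho^2}{Ns},\qquad m:=3N-4\ge5 .
\end{equation}

\begin{lemma}\label{lem:volume}
For $0\le\tau<s$,
\[
j_\tau^2\le\exp\Bigl(-\frac{24\,g\,\tau}{N+1}\Bigr)\prod_i\Bigl(1-\frac\tau{s_i}\Bigr)^m .
\]
\end{lemma}

\begin{proof}
We have $\prod_kD_{ij}(k)=\bigl((\lambda_i^N-\lambda_j^N)/(\lambda_i-\lambda_j)\bigr)^2$, where quotients are extended by continuity. Up to a constant, the volume density of $\mathcal O$ in the coordinates $a$ is therefore
\[
\prod_i\lambda_i^{3(N-1)}\prod_{i<j}\Bigl(\frac{\lambda_i^N-\lambda_j^N}{\lambda_i-\lambda_j}\Bigr)^4 .
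\]
On $\mathcal H$, we have $d\Gamma=\prod_i(2\lambda_i)\prod_{i<j}(\lambda_i+\lambda_j)^4\,dP$. The flow preserves the coordinates $a$ and translates $\Gamma$. Hence
\[
j_\tau^2=\prod_i\Bigl(1-\frac\tau{s_i}\Bigr)^m\prod_{i<j}\Bigl(\frac{f_{ij}(\tau)}{f_{ij}(0)}\Bigr)^8,
\qquad
f_{ij}(\tau)=\int_0^1\bigl(ts_i+(1-t)s_j-\tau\bigr)^{N/2-1}dt .
\]
Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\log f_{ij}$ lies below its tangent at $0$. By partial fractions,
\[
-(\log f_{ij})'(0)=\frac N2\,\frac{\lambda_i^{N-2}-\lambda_j^{N-2}}{\lambda_i^N-\lambda_j^N}
=\sum_{k=1}^{N-1}\frac{\sin^2\theta_k}{D_{ij}(k)} .
\]
Put $z_k=\sin^2(\theta_k/2)$. Then $\sum z_k=N/2$ and $\sum z_k^2=3N/8$, so $\sum z_k(3-4z_k)=0$. As functions of $z_k$, the quantity $1/D_{ij}(k)$ is decreasing and $z_k/D_{ij}(k)$ is nondecreasing. These two facts give, in turn,
\[
\sum_k\frac{4z_k(1-z_k)}{D_{ij}(k)}\ge\sum_k\frac{z_k}{D_{ij}(k)}\ge\frac{3g_{ij}}{N+1}.
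\]
The second step is Chebyshev's sum inequality for $z_k/D_{ij}(k)$ and $1/z_k$, the latter having mean $(N+1)/3$. Since $\sin^2\theta_k=4z_k(1-z_k)$, the lemma follows.
\end{proof}

\subsection*{The normal neighborhood}

The next estimate is global and does not depend on the width. Its proof views a point of $\overline L$ as a normal matrix with spectrum on $N$ rays.

\begin{lemma}\label{lem:reach}
If $\nu$ is normal at $\W$ and $\W'=\W+\Delta\in\overline L$, then
\[
2|\ip\nu\Delta|\le\sqrt{0.6\,w}\;|\Delta|^2 .
\]
Consequently $\|A_\nu\|^2\le0.6\,w$, and condition \textup{(i)} of Proposition~\ref{prop:criterion} holds.
\end{lemma}

\begin{proof}
Write $\nu=h\cdot\W+(\kappa,\dots,\kappa)$, so that $\rho^2=|h\cdot\W|^2+N|\kappa|^2$. Applying \eqref{eq:green} to each real coordinate of $h$ gives
\[
|h_p|^2+|h_{p-1}|^2\le\frac{\gamma(N^2-1)}{12Ns}|h\cdot\W|^2 .
\]
By \eqref{eq:moment},
\begin{equation}\label{eq:reach1}
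2|\ip{h\cdot\W}\Delta|\le\max_p(|h_p|+|h_{p-1}|)\,|\Delta|^2
\le\Bigl(\frac{\gamma(N^2-1)}{6Ns}\Bigr)^{1/2}|h\cdot\W|\,|\Delta|^2 .
\end{equation}
For the constant part, we claim that
\begin{equation}\label{eq:reach2}
2\Bigl|\sum_p\ip{\kappa}{\Delta_p}\Bigr|\le\frac{\cot(\pi/N)}{\sqrt s}\,\|\kappa\|\,|\Delta|^2 .
\end{equation}
The standard embedding $M_d(\HH)\subset M_{2d}(\C)$ doubles both sides, so we may compute with complex matrices.

Let $\mathcal W$ and $\mathcal W'$ be the block matrices with $W_p$ and $W_p'$ in position $(p,p-1)$. If $\Xi$ is the cyclic shift of $\C^N$, then $\mathcal W=\Lambda\otimes\Xi$, and $\mathcal W'$ is unitarily equivalent to $P\otimes\Xi$ for some $P\ge0$. Hence each $\mathcal W_k=e^{-\mathrm i\theta_k}\mathcal W'$, $0\le k<N$, is normal with spectrum in $\{z:z^N\ge0\}$. For $z=|z|e^{\mathrm i\theta}$ in this set and $\lambda\ge\sqrt s$,
\begin{equation}\label{eq:star}
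|\im z|\le\cot(\pi/N)\,|z|(1-\cos\theta)\le\frac{\cot(\pi/N)}{2\sqrt s}|z-\lambda|^2 .
\end{equation}
Define $V_k:\C^{2d}\to\C^{2d}\otimes\C^N$ by tensoring with a unit eigenvector of $\Xi$ for the eigenvalue $e^{\mathrm i\theta_k}$. Since $\kappa$ is skew-Hermitian,
\[
\Bigl|\sum_p\ip\kappa{\Delta_p}\Bigr|
=|\ip{\kappa\otimes\Xi}{\mathcal W'}|
=\Bigl|\sum_k\ip\kappa{V_k^*\mathcal W_kV_k}\Bigr|
\le\|\kappa\|\sum_k\tr\bigl(V_k^*\chi(\mathcal W_k)V_k\bigr),
\]
where $\chi(z)=|\im z|$. Each column $v$ of $V_k$ satisfies $\mathcal Wv=\lambda e^{\mathrm i\theta_k}v$ for some $\lambda\ge\sqrt s$. By \eqref{eq:star} and the spectral theorem,
\[
v^*\chi(\mathcal W_k)v\le\frac{\cot(\pi/N)}{2\sqrt s}\,|(\mathcal W'-\mathcal W)v|^2 .
\]
The columns of all the $V_k$ form an orthonormal basis. Summing over them proves \eqref{eq:reach2}.

Now $\|\kappa\|\le|\kappa|$ in the quaternionic norm. Combining \eqref{eq:reach1} and \eqref{eq:reach2} by Cauchy--Schwarz gives
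\[
2|\ip\nu\Delta|\le\Bigl(\frac{R_N\rho^2}{Ns}\Bigr)^{1/2}|\Delta|^2,
\qquad R_N=\frac{\gamma(N^2-1)}6+\cot^2\frac\pi N .
\]
We have $R_3=7/3$ and $R_4=6$. For $N\ge5$, we have $R_N\le(\frac13+\pi^{-2})N^2$ and $m\ge11N/5$. In every case $25R_N/(4m^2)\le0.6$, which proves the inequality.

Letting $\W'\to\W$ along a curve bounds $\|A_\nu\|$. The assertion about nearest points follows from $|\W+\nu-\W'|^2=\rho^2+|\Delta|^2-2\ip\nu\Delta$.
\end{proof}

\subsection*{The curvature}

\begin{lemma}\label{lem:trace}
For every normal vector $\nu$,
\[
\tr A_\nu^2\le\frac34\,w(1+y)+4(\gamma+1)\,g\,\frac{\rho^2}N .
\]
\end{lemma}

\begin{proof}
An orthonormal basis of $\mathcal O$ consists of the vectors $a\cdot\W$ with $a_p=\alpha_pe$. Here $e$ is a standard basis element, of type $(i,j)$ say, and $\alpha$ runs over a $D_{ij}$-orthonormal basis of the centered real sequences. Note that $\sum_\alpha\alpha\alpha^T=G_{ij}$.

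Equivariance gives $A_\nu(a\cdot\W)=-(a\cdot\nu)^\top$. By \eqref{eq:zero}, $A_\nu$ maps $\mathcal H$ into $\mathcal O$. Since $A_\nu$ is symmetric,
\begin{equation}\label{eq:tracesum}
\tr A_\nu^2=\sum_{e,\alpha}\bigl(|(a\cdot\nu)^\top|^2+|(a\cdot\nu)^{\mathcal H}|^2\bigr).
\end{equation}
Put $n_e=\sum_p(|e\nu_p|^2+|\nu_pe|^2)$. We bound the projection onto $\mathcal H$ by the projection onto all constant sequences. Then \eqref{eq:green} gives
\begin{align}
\sum_\alpha|a\cdot\nu|^2&=\sum_{\alpha,p}|\alpha_pe\nu_p-\alpha_{p-1}\nu_pe|^2\le\frac{\gamma g_{ij}}N\,n_e,\label{eq:t1}\\
\sum_\alpha|(a\cdot\nu)^{\mathcal H}|^2&\le\frac1N\sum_\alpha\Bigl|\sum_p\alpha_p(e\nu_p-\nu_{p+1}e)\Bigr|^2\notag\\
&\le\frac{g_{ij}}{2N}\sum_p|e\nu_p-\nu_{p+1}e|^2\le\frac{g_{ij}}N\,n_e .\label{eq:t2}
\end{align}
For $i<j$ there are four elements $e$, each with $\|e\|^2=\frac12$ and hence $n_e\le\rho^2$. Altogether, the types with $i<j$ contribute at most $4(\gamma+1)g\rho^2/N$ to \eqref{eq:tracesum}.

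Now let $e=\eta E_{ii}$. The diagonal and off-diagonal parts of $\nu$ contribute separately to \eqref{eq:tracesum}. If $\nu$ is off-diagonal, then $e\nu_p$ and $\nu_{p'}e$ have disjoint supports for all $p,p'$. So $n_e\le\rho^2$, and the right sides of \eqref{eq:t1} and \eqref{eq:t2} improve to $g_{ii}n_e/N$ and $g_{ii}n_e/(2N)$. The three choices of $\eta$ contribute at most
\[
\frac{3(N^2-1)}8\cdot\frac{\rho^2}{Ns_i}.
\]

If $\nu$ is diagonal, write its $(i,i)$ entry as $r_p+\kappa_i$, with $r$ real and centered and $\kappa_i$ an imaginary quaternion. The only nonzero entry of $(a\cdot\nu)_p$ is
\[
(\alpha_p-\alpha_{p-1})\bigl(r_p\eta-\ip\eta{\kappa_i}\bigr)+(\alpha_p+\alpha_{p-1})\,\eta\times\kappa_i .
\]
Its real part is centered. So the $\mathcal H$-component vanishes, and the tangential part is the centered imaginary part.

Let $\pi_0$ be the orthogonal projection of $\R^N$ onto the centered sequences. The sequences $\lambda_i(\alpha_p-\alpha_{p-1})$ form an orthonormal basis of its range. Since $\eta\perp\eta\times\kappa_i$ and $\sum_\eta|\eta\times\kappa_i|^2=2|\kappa_i|^2$, the contribution is
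\begin{multline*}
\frac3{s_i}\tr\bigl((\pi_0\diag(r))^2\bigr)+\frac{2|\kappa_i|^2}{s_i}\sum_{k=1}^{N-1}\cot^2\frac{\theta_k}2\\
=\frac1{Ns_i}\Bigl(3(N-2)\sum_pr_p^2+\frac23(N-1)(N-2)\,N|\kappa_i|^2\Bigr).
\end{multline*}
For $N\ge3$, each of $\frac38(N^2-1)$, $3(N-2)$, and $\frac23(N-1)(N-2)$ is at most $3m^2/25$. Hence the diagonal types contribute at most
\[
\frac{3m^2}{25}\,\frac{\rho^2}N\sum_i\frac1{s_i}=\frac34\,w(1+y).\qedhere
\]
\end{proof}

\section{Area minimization at every depth}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:leaf}]
By Lemma~\ref{lem:reach}, it remains to show that $\mathcal J<1$ for $0<w<1$. We estimate the three factors of \eqref{eq:J} in turn.

\emph{The determinant.} For $0<t<1$, let
\[
\psi(t)=\frac{-2\log(1-t)-2t}{t^2}=1+\frac23t+2\sum_{l\ge2}\frac{t^l}{l+2}.
\]
Then $-2\log(1-\mu)\le2\mu+\psi(t)\mu^2$ for $|\mu|\le t$. Since $\tr A_\nu=0$ and $\|A_\nu\|^2\le0.6w$,
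\[
-2\log\det(I-A_\nu)\le\psi(\sqrt{0.6w})\,\tr A_\nu^2 .
\]
We have $\psi(\sqrt{0.6})<2.39$ and $0.51<\frac23\sqrt{0.6}<0.52$. The power series therefore gives
\[
\psi(\sqrt{0.6w})\le1+0.52\sqrt w+0.88w\le2.4 .
\]
Using $0.39\sqrt w\le0.05+0.77w$, we also get $\frac34\psi(\sqrt{0.6w})\le0.8+1.5w$. By Lemma~\ref{lem:trace},
\begin{equation}\label{eq:f1}
-2\log\det(I-A_\nu)\le(0.8w+1.5w^2)(1+y)+9.6(\gamma+1)\,g\,\frac{\rho^2}N .
\end{equation}

\emph{The flow.} Bernoulli's inequality and \eqref{eq:choice} give $\tau\ge qws=4m\rho^2/(5N)$. Also $(1-\tau/s)^m=(1-w)^5$. Lemma~\ref{lem:volume} yields
\begin{equation}\label{eq:f2}
\log j_\tau^2\le5\log(1-w)-5wy-\frac{19.2\,m}{N+1}\,g\,\frac{\rho^2}N .
\end{equation}
The terms containing $g$ in \eqref{eq:f1} and \eqref{eq:f2} have nonpositive sum, because
\[
2m\ge(\gamma+1)(N+1).
\]
This is an equality for $N=3$, and it reads $6N-8\ge3N+3$ for $N\ge4$.

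\emph{The last factor.} By \eqref{eq:zero}, $|(I-A_\nu)Y|^2\le(1+0.6w)|Y|^2$. From \eqref{eq:tau}, \eqref{eq:Y}, and \eqref{eq:choice},
\[
1-\tau_s=(1-w)^{q-1}u,\qquad
\tau_\rho^2|Y|^2=4w(1+y)(1-w)^{2q-2},
\]
where $u=1-w+qw$. So the last factor of \eqref{eq:J} is at most
\[
(1-w)^{2q-2}(u^2+\delta),\qquad\delta=4w(1+0.6w)(1+y).
\]
For fixed $w$ and $y$, this expression decreases in $q\in[0,1]$. Indeed, its logarithmic derivative is $2\log(1-w)+2wu/(u^2+\delta)$, which is negative because $u(1-u)\le w\le\delta$. We may therefore bound it by its value at $q=0$.

Put $\varphi(w)=1+2w+3.4w^2$. Since $(1+0.6w)(1+w)\le\varphi(w)$ and $(1+w)^{-1}\le1-w/2$,
\[
(1-w)^2+\delta=\varphi(w)+4w(1+0.6w)y\le\varphi(w)\,e^{(4w-2w^2)y}.
\]
The logarithm of the last factor is thus at most
\begin{equation}\label{eq:f3}
-2\log(1-w)+\log\varphi(w)+(4w-2w^2)y .
\end{equation}

\emph{Conclusion.} Adding \eqref{eq:f1}, \eqref{eq:f2}, and \eqref{eq:f3} gives
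\[
\log\mathcal J\le\bigl[3\log(1-w)+\log\varphi(w)+0.8w+1.5w^2\bigr]-(0.2w+0.5w^2)y .
\]
The bracket vanishes at $w=0$. The quadratic $2.2\varphi-\varphi'=0.2-2.4w+7.48w^2$ has negative discriminant, so $\varphi'/\varphi<2.2$. The derivative of the bracket is therefore less than
\[
-3(1+w)+2.2+0.8+3w=0 .
\]
Hence $\mathcal J<1$ for $0<w<1$, and Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

\end{document}
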